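# Asymptotically Optimal En-route Caching Without Demand Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In en-route caching, contents are stored along the paths that requests take to their sources. Gharaibeh, Khreishah, Khalil and Wu obtained a logarithmic competitive ratio for the traffic saved, using demand forecasts and assuming one cache, or one common decision, per path. We determine the optimal ratio when there are no forecasts and a path may contain any number of caches.

Consider $n$-node networks with equal caches, unit-size contents and routes that form a tree for each content. Suppose the request sequence is fixed in advance and the offline optimum saves at least a known fraction $\sigma\le 1/32$ of the traffic. With $\alpha\ge1$ times the offline memory, the optimal randomized competitive ratio is
$$\Theta\Big(1+\frac{\log^2 n}{\alpha\sigma}\Big).$$
Our algorithm is distributed, given a common clock that counts requests. It never evicts a copy before its announced expiry, although it may forward a request past a copy and pay for doing so. The lower bound also holds for centralized algorithms with replacement. If refill traffic is not charged, $\Theta(\log^2 n/\varepsilon)$ times the memory is necessary and sufficient to match the optimum up to a fraction $\varepsilon\le1/32$ of the no-cache traffic. If all contents share one routing tree, $\log^2 n$ becomes $\log n$ in the competitive ratio.

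## I. Introduction

A router that keeps a copy of a passing content can answer later requests and save the traffic between itself and the source. The caches on a route are substitutes for one another, and each is shared with many other routes. A basic question is how much of the best possible savings they can achieve without knowing the future.

Gharaibeh et al. [1] posed this question in terms of the competitive ratio. Their Cost-Reward Caching (CRC) algorithm admits a content when its savings exceed an exponential cost of the kind introduced in [2]. An admitted content is kept for a guaranteed period. For small contents with suitably bounded rewards, they prove a ratio of $O(\log n)$, and they give an $\Omega(\log n)$ lower bound. The upper bound has two restrictions. A node must be told each content's future demand and useful lifetime. Moreover, each path must have one cache, or all its nodes must take the same decision. Recent sharp bounds for online assignment [3] also assume that rewards and durations are announced.

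Later work on general cache networks uses a static benchmark. Ioannidis and Yeh [4] achieve a fraction $1-1/e$ of the best placement under Poisson demand. Li et al. [5] obtain sublinear $(1-1/e)$-regret against the best fixed placement under adversarial demand. When contents are short-lived, however, every fixed placement saves almost nothing, while an offline policy may save most of the traffic.

Comparisons with the dynamic optimum are known in other models. Sleator and Tarjan [6] and Young [7] treat a single cache. Awerbuch, Bartal and Fiat [8] obtain polylogarithmic guarantees with enlarged caches when copies can be fetched from any node. For cooperative hierarchies, Li et al. [9] show that a constant ratio requires, and is achieved with, a memory factor linear in the depth. These algorithms are not confined to the route of a request. Chrobak et al. [10] let each request specify which cache slots may serve it, and prove exponential lower bounds on the deterministic ratio for cost.

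The default en-route policy, Always Cache [11] with LRU replacement, needs a memory factor linear in $n$. Take a path of $n-1$ caches of size $k$, and request $(n-1)k$ contents cyclically at its far end. In the long run the optimum saves at least half of the traffic. Always Cache has no hit unless its caches are $n-1$ times larger.

To our knowledge, this paper gives the first tight bounds against the dynamic optimum for en-route caching on general networks without forecasts. In the setting of Section II, our contributions are as follows.

**(1)** We give a distributed, non-preemptive algorithm with ratio $O(1+\log^2(n\kappa)/(\alpha\sigma))$. Here $\kappa$ is the ratio between the largest and smallest cache, $\alpha$ is the memory factor, and $\sigma$ is a known lower bound on the fraction of traffic saved by the optimum. The bound is independent of the absolute cache size, the catalog size and the horizon.

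**(2)** We prove a matching lower bound for equal caches and $\sigma\le1/32$, using only shortest-path routing. Thus neither replacement nor central control improves the worst-case order.

**(3)** When refills are not charged, a deterministic version with memory factor $O(\log^2(n\kappa)/\varepsilon)$ loses at most a fraction $\varepsilon$ of the no-cache traffic. This is optimal for equal caches and $\varepsilon\le1/32$.

**(4)** For a single routing tree, equal caches and $\sigma\le1/32$, the optimal ratio is $\Theta(1+\log n/(\alpha\sigma))$. The second logarithm therefore arises only when different trees share caches.

Section II gives the model and Section III the algorithm. Section IV proves the general bounds, Section V treats a single tree, and Section VI concludes.

## II. Settings and Definitions

### A. Settings

The network has $n\ge2$ nodes. Node $v$ has an integer capacity $D_v$, which is either $0$ or lies in $[k,\kappa k]$ for an integer $k\ge1$. The caches are *equal* if $\kappa=1$. They start empty. Logarithms are to base 2.

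Contents have unit size, and the catalog is unlimited. Content $j$ is held permanently by its source $S_j$, outside any cache. Requests for $j$ follow a fixed tree rooted at $S_j$. We write $b_v(j)$ for the number of hops from $v$ to $S_j$ in that tree, and omit $j$ when it is clear.

One request arrives in each slot $t=1,\dots,H$. It asks for a content $j_t$ and has a route $P_t$ of $b_t\ge1$ hops from the requester to the source. The sequence is arbitrary, but does not depend on the algorithm's random choices. The traffic without caching is
$$N=\sum_t b_t\ \ge H .$$

A policy serves request $t$ from a node $u\in P_t$ that holds $j_t$ at the start of the slot, and *saves* $b_u(j_t)$. Service by a node other than the source is a *hit*. Nodes may evict contents at any time. We use two rules for storing them.

* **Traffic model.** Only the nodes between $u$ and the requester, inclusive, may store $j_t$. A policy may choose a server beyond the first copy in order to fill upstream caches, and it then saves less. Every transfer of a content is accounted for.
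* **Delay model.** Any node of $P_t$ may store $j_t$, whichever node serves the request. Savings measure the reduction in the users' delay, and background refills are not charged.

Every policy in the traffic model is also a policy in the delay model.

### B. Definitions

Let $\mathrm{OPT}$ and $\mathrm{OPT}^+$ be the largest total savings of an offline policy with capacities $D_v$ in the traffic and delay models, respectively. Thus $\mathrm{OPT}\le\mathrm{OPT}^+$. An offline policy knows the whole sequence and may replace contents freely.

An online policy knows the network and the requests so far. It has *memory* $\alpha$, a positive integer, if it uses capacities $\alpha D_v$. Its total savings are denoted by $\mathrm{ALG}$.

A policy in the traffic model is *$R$-competitive at level $\sigma$*, where $R\ge1$, if
$$\mathbb E[\mathrm{ALG}]\ge \mathrm{OPT}/R-c_0\qquad\text{whenever }\mathrm{OPT}\ge\sigma N .$$
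The constant $c_0\ge0$ must not depend on the sequence, and the policy may depend on $\sigma$. In the delay model we use $\mathrm{OPT}^+$ instead. A parameter such as $\sigma$ is unavoidable, since Proposition 1 shows that the ratio is unbounded as $\sigma\to0$. The idea of neglecting a small fraction of the no-cache cost appears in Young's loose competitiveness [7].

In either model, an $R$-competitive policy satisfies, on *every* sequence,
$$\mathbb E[\mathrm{ALG}]\ge(\mathrm{OPT}-\sigma N)/R-c_0, \tag{1}$$
because the right side is negative when $\mathrm{OPT}<\sigma N$.

## III. Algorithm

### A. Lease-CRC Algorithm

We keep two ingredients of CRC: an exponential cost, and a reward measured by the distance to an upstream copy. Since the lifetime of a content is unknown, we offer a logarithmic number of lease lengths at once. Nodes decide in order from the source towards the requester. A node takes a lease when the hops it would save on a *single* future request cover the price.

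Fix $0<\varepsilon\le1$ and set
$$K=\lceil\log(n^2\kappa)\rceil,\qquad \gamma=\Big\lceil\frac{2K+3}{\varepsilon}\Big\rceil,\qquad B=(2K+2)\gamma .$$

A lease of class $c\in\{0,\dots,K\}$ has length $T_c=2^c\gamma k$. If taken in slot $t$, it *covers* slots $t,\dots,t+T_c-1$, meaning that it is held at the end of each of them. It can therefore serve the next $T_c$ slots. Class 0 is *free* and the other classes are *paid*. Two leases for the same content are counted separately.

Let $\lambda_v(\tau)$ be the number of paid leases taken so far at $v$ that cover slot $\tau$. The cost of that slot is
$$C_v(\tau)=\frac{2^{\lambda_v(\tau)/(\gamma D_v)}}{n\kappa T_0}.$$
The prices in slot $t$ use the costs at the start of the slot:
$$\Pi_v(t,0)=0,\qquad \Pi_v(t,c)=\sum_{\tau=t}^{t+T_c-1}C_v(\tau)\quad(c\ge1).$$

Node $v$ records its leases in a table of $BD_v$ positions. At the outset it declares a uniformly random set of $\min(\alpha,B)D_v$ positions to be *real*. Only real positions hold data.

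**Algorithm 1: Lease-CRC, on request $t$**

1. Toss a fair coin. On tails, serve the request from the first copy on its route, and stop.
2. On heads, the request is a *seed* and is forwarded to the source. The source returns the content with a header $g_0=\dots=g_K=0$.
3. Each caching node $v\ne S_{j_t}$ on the way back does the following.
   * Find the largest $c$ such that $b_v-g_c\ge\Pi_v(t,c)$. Class 0 always qualifies.
   * Take a lease of class $c$, and set $g_0,\dots,g_c$ to $b_v$.
   * Record the lease in the first vacant position. If that position is real, store the content until the lease expires.

Leases, prices and positions depend only on the requests and the coins. They do not depend on which positions are real.

The *deterministic version*, for the delay model, has memory $B$. It serves every request from the first copy and also performs steps 2 and 3 as a background refill.

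### B. Practical Issues

*1) Service guarantees and overhead.* As in [1], every stored copy remains for a period announced on admission. A node needs only the common parameters, the clock, its hop count, the header and its own table. The table is bookkeeping and is not counted as content memory. No lower bound on the cache size is needed.

*2) Clocks and link lengths.* The proofs use only that each slot has at most one request and that $H\le N$. If slots may be empty but at least a fraction $1/\eta$ of them carry a request, the same proofs apply with $\kappa$ replaced by $\eta\kappa$. If links have lengths at least 1 and routes have length at most $h$, they apply with $n$ replaced by $\max(n,h)$.

*3) Unknown savings level.* We will take $\varepsilon=\sigma/2$. If $\sigma$ is unknown, choose a common value $\varepsilon=2^{-i}$ with probability $1/(i(i+1))$, for $i\ge1$. This multiplies the ratio by $O(\log^2(2/\sigma))$.

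## IV. Performance Analysis

We prove the lower bound first. We then show that Lease-CRC respects the capacities and attains this bound.

**Proposition 1.** *Let $n\ge2^{15}$, $k\ge1$, $0<\sigma\le1/32$ and $m=\lfloor(\log n)/15\rfloor$. There is an $n$-node network with capacities in $\{0,k\}$ and one shortest-path routing tree per source that has the following property. There are random request sequences, with $\mathbb E[\mathrm{OPT}-\sigma N]$ arbitrarily large, on which every online policy with memory $\alpha$, in either model, satisfies*
$$\mathbb E[\mathrm{ALG}]\le\frac{4096\,\alpha\sigma}{m^2}\,\mathbb E[\mathrm{OPT}-\sigma N].$$

The construction hides two things, and each costs a factor $m$. The first is the point at which a content's next request joins its route. The second is which caches on the route will be left undisturbed until then.

*Proof.* **The network.** Let $d=4m$. There is a cache of capacity $k$ for each triple $(i,x,y)$, with *stage* $i\in\{1,\dots,m\}$, *label* $x\in\{0,1\}^d$ and $y\in\{1,\dots,2^i\}$. List the caches as $v_1,\dots,v_M$ in order of stage, so that $M\le 2^{5m+1}$. Give each $v_p$ a non-caching twin $w_p$, and join each of $v_p,w_p$ to each of $v_{p+1},w_{p+1}$.

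For each subcube $Q\subseteq\{0,1\}^d$ and each *type* $a\in\{m+1,\dots,2m\}$, add a path of new non-caching nodes with
$$W_a=2^{2m-a}M$$
edges. One end is a source $S_{Q,a}$, and the other is joined to $v_1$ and $w_1$. The number of nodes is at most $M(2+3^{4m}m2^m)\le2^{15m}$. Add non-caching leaves to reach $n$.

Both $v_p$ and $w_p$ are at distance $W_a+p$ from $S_{Q,a}$. Consider the shortest path from this source that uses $v_p$ when its label is in $Q$, and $w_p$ otherwise. Extend it to a shortest-path tree.

A *stage-$I$ request* for a content of $S_{Q,a}$ is issued from this path, at the last position of stage $I$. The caches on its route are exactly those with label in $Q$ and stage at most $I$. The route has at most $2W_a$ hops, and a hit saves at least $W_a$.

**The schedule.** Take a complete binary tree with $2^d$ leaves. Call its internal vertices *forks* and its leaves *rounds*. Time follows the in-order traversal: left subtree, fork, right subtree. Give each fork $u$ an independent fair bit $\xi_u$.

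Each round $f$ has a subcube $Q_f$. Let $u$ be the $q$-th fork on the path from the root to $f$. Coordinate $q$ of $Q_f$ is free if the path turns left at $u$, and is fixed to $\xi_u$ if it turns right.

Let $u_1,\dots,u_z$ be the forks at which this path turns left, listed from the root down. These are the ancestors of $f$ that have not yet been visited, and $|Q_f|=2^z$. The index $s$ of a fork $u_s$ is the same for all rounds in its left subtree.

For $x\in Q_f$, let $\rho_f(x)$ be the largest $s$ such that $\xi_{u_s}$ equals the corresponding coordinate of $x$. Put $\rho_f(x)=0$ if there is no such $s$. For $1\le s\le z$, three properties hold.

* **(P1)** The label $x$ belongs to no subcube of a round strictly between $f$ and $u_s$ if and only if $\rho_f(x)\le s$.
* **(P2)** Exactly $2^{s-1}$ labels in $Q_f$ have $\rho_f(x)=s$.
* **(P3)** For fixed $x\in Q_f$, the event $\rho_f(x)\le s$ has probability $2^{s-z}$ over the bits $\xi_{u_1},\dots,\xi_{u_z}$.

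For (P1), the rounds in question are those in the right subtrees of $u_{s+1},\dots,u_z$. If the bit of such a fork differs from the coordinate of $x$, no subcube in its right subtree contains $x$. If it agrees, the subcube of the leftmost round there contains $x$. Properties (P2) and (P3) follow directly from the definition.

**The requests.** Put $r=\lfloor1/(16\sigma)\rfloor$, so that $r\ge2$ and $r\ge1/(32\sigma)$. A round is *active* if $z\ge2m$. The number $A$ of active rounds is at least $2^{d-1}$.

In an active round $f$, for each type $a$, issue stage-$m$ requests for $2^{a-1}kmr$ fresh contents of $S_{Q_f,a}$. Each content independently receives at most one hidden *mark* $I\in\{1,\dots,m\}$. Each mark has probability $1/(mr)$, so the content is unmarked with probability $1-1/r$.

A content with mark $I$ receives one more request, of stage $I$, when the traversal visits $u_{a-I}$. This fork exists because $1\le a-I<2m$. Requests at the same fork are issued in the order of their first requests. There are no other requests.

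**Offline savings.** Let $U=2^{a-1}kW_a$, which does not depend on $a$. Each content is requested at most twice, so
$$N\le4Am^2rU .$$

In an active round $f$, consider a type $a$ and a mark $i$. Reserve for these contents the stage-$i$ caches whose labels $x\in Q_f$ satisfy $\rho_f(x)=a-i$. Keep the reservation until the requests at $u_{a-i}$ have been served. Reservations in one round are disjoint. By (P1), those in different rounds do not conflict either. By (P2), the reserved space is
$$2^{a-i-1}\cdot2^i\cdot k=2^{a-1}k .$$

Split the type-$a$ contents of the round into $2^{a-1}k$ groups of size $mr$. A group contains a content with mark $i$ with probability at least $1-1/e>1/2$. Store one such content from each group that has one, as it passes from the source. This is feasible in the traffic model, and each stored content later saves at least $W_a$.

Summing over $f$, $a$ and $i$ gives $\mathbb E[\mathrm{OPT}]\ge Am^2U/2$. Since $\sigma r\le1/16$,
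$$\mathbb E[\mathrm{OPT}-\sigma N]\ge Am^2U/4. \tag{2}$$

**Online savings.** Fix the random choices of the policy. Charge a hit at a cache with label $x$ to the last earlier round $f$ with $x\in Q_f$. The content can have entered that cache only on its first request. Hence $f$ exists, and the content was in the cache at the end of $f$.

Condition on all requests up to the end of a round $f$. They determine the contents of the caches. The bits $\xi_{u_1},\dots,\xi_{u_z}$ are still uniform and independent of the marks.

Consider a type-$a$ content that has been requested only once and is held in a stage-$i$ cache with label $x\in Q_f$. The history only rules out those of its marks whose forks have passed. It does not rule out being unmarked, which has prior probability at least $1/2$. Each mark therefore has conditional probability at most $2/(mr)$.

If mark $I$ is still possible, its fork is an unvisited ancestor of the round that introduced the content. It is then also an unvisited ancestor of $f$, namely $u_{a-I}$. A hit on this copy is charged to $f$ only if $I\ge i$ and, by (P1), $\rho_f(x)\le a-I$. By (P3), the expected charge is at most
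$$\sum_{I\ge i}\frac{2}{mr}\cdot2^{a-I-z}\cdot2W_a\ \le\ \frac{16U}{kmr\,2^{z+i}}.$$

The stage-$i$ caches with labels in $Q_f$ hold at most $\alpha k2^{z+i}$ copies. Summing over the $m$ stages, each round is charged at most $16\alpha U/r$ in expectation. There are at most $2A$ rounds, so
$$\mathbb E[\mathrm{ALG}]\le32\alpha AU/r\le1024\,\alpha\sigma AU .$$
Together with (2), this gives the stated inequality. Independent repetitions with fresh contents multiply both estimates by the number of repetitions. ∎

We now turn to Lease-CRC. Proposition 2 and Lemmas 1–3 hold for every choice of which requests are seeds.

**Proposition 2.** *At most $BD_v$ leases at node $v$ cover any one slot. Hence a vacant position always exists, and $v$ stores at most $\alpha D_v$ contents.*

*Proof.* Suppose that $v$ takes a paid lease in slot $t$, and consider the loads just before it does so. A node takes at most one lease per slot, so at most one lease of each class expires per slot. For $t\le\tau<t+T_0$, it follows that
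$$\lambda_v(\tau)\ge\lambda_v(t)-KT_0\ge\lambda_v(t)-K\gamma D_v .$$
The price includes the costs of these $T_0$ slots, and it is at most $b_v\le n$. Hence
$$n\ge\frac{1}{n\kappa}\,2^{\lambda_v(t)/(\gamma D_v)-K}.$$
Since $n^2\kappa\le2^K$, we get $\lambda_v(t)\le2K\gamma D_v$.

All existing leases have already begun, so $\lambda_v(\tau)$ is nonincreasing for $\tau\ge t$. Thus no slot is ever covered by more than $2K\gamma D_v+1$ paid leases. At most $T_0\le\gamma D_v$ free leases cover a slot. The total is at most $(2K+2)\gamma D_v$. ∎

Let $C_v^*(\tau)$ be the cost at the end of the sequence. The first lemma bounds these costs. It uses the fact that the prices paid along a route telescope, however many caches the route contains.

**Lemma 1.** *Summing over the caching nodes,*
$$\sum_v\sum_{\tau=1}^H D_vC_v^*(\tau)\le\frac{(K+1)N}{\gamma}.$$

*Proof.* Initially the sum is at most $n\kappa kH/(n\kappa T_0)=H/\gamma\le N/\gamma$.

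A paid lease at $v$ multiplies the cost of each slot it covers by
$$2^{1/(\gamma D_v)}\le1+\frac{1}{\gamma D_v}.$$
A lease of price $\Pi$ therefore increases the sum by at most $\Pi/\gamma$.

When a node takes a lease of class $c$, the header field $g_c$ increases by at least the price. During request $t$, this field never decreases and stays in $[0,b_t]$. The prices paid for this request thus total at most $b_t$ in each of the $K$ paid classes. Summing over requests gives an increase of at most $KN/\gamma$. ∎

The next lemma shows that a node declines a cheap lease only when there is a substitute close by.

**Lemma 2.** *Let request $s$ be a seed, let $v\in P_s$ be a caching node other than the source, and let $c$ be a class. There is a node $u$ on the route from $v$ to the source such that*
$$b_u\ge b_v-\Pi_v(s,c),$$
*and $u$ either is the source or takes a lease of class at least $c$ in slot $s$.*

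*Proof.* Consider the header when it reaches $v$. If $b_v-g_c\ge\Pi_v(s,c)$, then $v$ takes a lease of class at least $c$, and we choose $u=v$. Otherwise $g_c>b_v-\Pi_v(s,c)$. Choose the node that last set $g_c$, which is the source if no cache has set it. ∎

Now fix an offline policy that saves $\mathrm{OPT}^+$. Suppose it serves request $t$ by a hit at node $v_t$. Let $s_t<t$ be the last earlier request for the same content whose route contains $v_t$, and put
$$J_t=\{s_t,\dots,t-1\}.$$
The content cannot enter $v_t$ strictly between slots $s_t$ and $t$, so it is held there at the end of every slot of $J_t$. Intervals for the same node and content are disjoint. Therefore
$$\big|\{t: v_t=v,\ \tau\in J_t\}\big|\le D_v\qquad\text{for all }v,\tau. \tag{3}$$

Call the hit *short* if $|J_t|\le T_K$. For a short hit, let $c_t$ be the smallest class with $T_{c_t}\ge|J_t|$, and put $\pi_t=\Pi_{v_t}(s_t,c_t)$. This price is defined whether or not $s_t$ is a seed.

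**Lemma 3.**
$$\sum_{t\text{ short}}\big(b_{v_t}(j_t)-\pi_t\big)\ge\mathrm{OPT}^+-\varepsilon N .$$

*Proof.* By (3), the intervals have total length at most $n\kappa kH$. Each hit saves at most $n$. The hits that are not short therefore save at most
$$n^2\kappa kH/T_K\le N/\gamma .$$

For a short hit we claim that
$$\pi_t\le2\sum_{\tau\in J_t}C^*_{v_t}(\tau).$$
This is clear if $c_t=0$. Otherwise $T_{c_t}<2|J_t|$. At the start of slot $s_t$, the costs are nonincreasing in $\tau\ge s_t$, so the slots of $J_t$ contribute at least half of the price. The cost of a given slot never decreases as the algorithm runs, and the claim follows.

By (3) and Lemma 1, $\sum_t\pi_t\le2(K+1)N/\gamma$. The total loss is at most $(2K+3)N/\gamma\le\varepsilon N$. ∎

**Theorem 1.** *In the setting of Section II, let $0<\varepsilon\le1$, so that $B=O(\log^2(n\kappa)/\varepsilon)$. The following hold on every network and every request sequence.*

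*(a) In the delay model, deterministic Lease-CRC with memory $B$ satisfies*
$$\mathrm{ALG}\ge\mathrm{OPT}^+-\varepsilon N .$$

*(b) In the traffic model, Lease-CRC with any memory $\alpha\ge1$ satisfies*
$$\mathbb E[\mathrm{ALG}]\ge\tfrac14\min(1,\alpha/B)\,(\mathrm{OPT}^+-\varepsilon N).$$

*Proof.* Take a short hit $t$, and suppose that $s_t$ is a seed. Apply Lemma 2 to $s_t$, $v_t$ and $c_t$ to obtain a node $u$. The routes of a content form a tree and $v_t\in P_t$, so $u\in P_t$. Either $u$ is the source, or its lease is still in force at the start of slot $t$. Service from $u$, or from a copy closer to the requester, saves at least $b_{v_t}-\pi_t$.

In (a), every request is a seed and every position is real. The claim follows from Lemma 3.

In (b), condition on the coins before slot $s_t$, which determine $\pi_t$. With probability $1/4$, request $s_t$ is a seed and request $t$ is not. If $b_{v_t}>\pi_t$, the node $u$ is then not the source. Given all the coins, the position of its lease is real with probability $\min(1,\alpha/B)$. The expected saving on request $t$ is thus at least
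$$\tfrac14\min(1,\alpha/B)\,\mathbb E\big[\max(0,\,b_{v_t}-\pi_t)\big].$$
Sum over the short hits and apply Lemma 3, which holds for every outcome of the coins. ∎

**Corollary 1.** *Let $n\ge2^{15}$, $0<\sigma\le1/32$ and $\alpha\ge1$. Over $n$-node networks with equal caches of any size $k$, the optimal worst-case competitive ratio at level $\sigma$ with memory $\alpha$ is*
$$\Theta\Big(1+\frac{\log^2n}{\alpha\sigma}\Big)$$
*in both models. The implied constants are absolute.*

*Proof.* Theorem 1(b) with $\varepsilon=\sigma/2$ gives ratio at most $8\max(1,B/\alpha)$, with $c_0=0$. Conversely, take expectations in (1) over the sequences of Proposition 1, and let $\mathbb E[\mathrm{OPT}-\sigma N]$ grow. This gives $R\ge m^2/(4096\alpha\sigma)$. ∎

**Corollary 2.** *Let $n\ge2^{15}$ and $0<\varepsilon\le1/32$. In the delay model, the least memory that guarantees $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}^+-\varepsilon N-c_0$ on all $n$-node networks with equal caches is $\Theta(\log^2n/\varepsilon)$. This holds for both deterministic and randomized policies.*

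*Proof.* Sufficiency is Theorem 1(a). Proposition 1 with $\sigma=\varepsilon$ forces $\alpha\ge m^2/(4096\varepsilon)$. ∎

## V. Extension to a Single Routing Tree

Suppose that all contents have the same source and the same tree. The caches can then be pooled in advance, which saves a logarithmic factor. The policy below uses this precomputed pooling and round-robin replacement in place of leases. The role of depth in the lower bound is analogous to its role in the cooperative model of [9].

For $e\ge0$, let *band* $e$ consist of the caching nodes with $2^e\le b_v<2^{e+1}$. For nodes in the same band, write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. Define
$$\mathrm{size}(u)=\sum_{v\succeq u}D_v,\qquad \varphi(v)=\sum_{u\preceq v}\frac{D_u}{\mathrm{size}(u)}.$$
The *layer* of $v$ is $\lfloor\log\varphi(v)\rfloor$. Since $1/(n\kappa)\le\varphi(v)\le n$, there are at most $K+1$ layers.

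A node $w$ is a *head* if no proper ancestor in its band has the same layer. Its *cluster* $Z_w$ consists of the nodes $v\succeq w$ in its layer, and $D(Z_w)$ denotes their total capacity. The clusters partition each band. A route contains at most one head for each band and layer.

**Lemma 4.** *Each head $w$ can be assigned $D(Z_w)$ units of space at nodes $u\preceq w$, in integer amounts, so that each node $u$ supplies at most $16D_u$ units in total.*

*Proof.* Let $w$ have layer $\ell$. Exchanging the order of summation gives
$$D(Z_w)=\sum_{y\succeq w}D_y\sum_{v\in Z_w,\ v\preceq y}\frac{D_v}{\mathrm{size}(v)}\le2^{\ell+1}\mathrm{size}(w).$$
Indeed, the inner sum is at most the value of $\varphi$ at its deepest node.

Let each $u\preceq w$ supply the fractional amount
$$x_{uw}=4D_u\,\frac{\mathrm{size}(w)}{\mathrm{size}(u)}\,\frac{\varphi(u)}{2^\ell}.$$
The numbers $D_u/\mathrm{size}(u)$ are the successive increments of $\varphi$ along the path to $w$. Hence
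$$\sum_{u\preceq w}x_{uw}\ge\frac{4\,\mathrm{size}(w)}{2^\ell}\cdot\frac{\varphi(w)^2}{2}\ge2^{\ell+1}\mathrm{size}(w)\ge D(Z_w).$$

Now fix $u$. The heads $w\succeq u$ of any one layer have disjoint subtrees, so their sizes sum to at most $\mathrm{size}(u)$. Their layer is at least that of $u$. Thus
$$\sum_wx_{uw}\le4D_u\sum_{\ell\ge\lfloor\log\varphi(u)\rfloor}\frac{\varphi(u)}{2^\ell}\le16D_u .$$
The demands and capacities are integers, so integrality of bipartite flows gives an integer assignment. ∎

**Theorem 2.** *Under the assumptions of Corollary 1, restricted to networks with a single routing tree, the optimal ratio in both models is $\Theta(1+\log n/(\alpha\sigma))$.*

*Proof.* **Upper bound.** Put $\varepsilon=\sigma/2$ and $\gamma'=\lceil4(K+1)/\varepsilon\rceil$. Give node $u$ a table of $16\gamma'D_u$ positions. Make a uniformly random fraction $\theta=\min(1,\alpha/(16\gamma'))$ of them real. By Lemma 4, each head $w$ can be given its own pool of $\gamma'D(Z_w)$ positions at nodes $u\preceq w$.

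Choose seeds and serve requests as in Algorithm 1. Write the contents of the seeds that pass through $w$ into its pool in round-robin order.

Call an offline hit $t$ in $Z_w$ *long* if $J_t$ contains more than $\gamma'D(Z_w)$ requests whose routes pass through $w$. If $H_w$ requests in total have routes through $w$, then (3) bounds the number of long hits in $Z_w$ by $H_w/\gamma'$. A hit in band $e$ saves less than $2^{e+1}$. All long hits together therefore save at most
$$\frac{K+1}{\gamma'}\sum_t\ \sum_{e:\,2^e\le b_t}2^{e+1}\le\frac{4(K+1)N}{\gamma'}\le\varepsilon N .$$

Consider any other hit $t$. With probability $\theta/4$, request $s_t$ is a seed written to a real position of this pool, and request $t$ is not a seed. The copy is not overwritten before slot $t$. It lies on $P_t$ in the band of $v_t$, so it saves at least $b_{v_t}/2$. Hence
$$\mathbb E[\mathrm{ALG}]\ge\frac{\theta}{8}\,(\mathrm{OPT}^+-\varepsilon N),$$
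which gives the upper bound.

**Lower bound.** Take $m$ and $r$ as in Proposition 1. Join the source by $m$ hops to the root of a complete binary tree. Only the levels $i=1,\dots,m$ below the root have caches. Number the $2^i$ caches of level $i$ by residues modulo $2^i$, so that reducing a residue gives its parent. Pad the network to $n$ nodes. Every route used below has at most $2m$ hops, and every hit saves at least $m$.

In round $f=1,\dots,2^m$, request $kmr$ fresh contents from leaf $f\bmod2^m$. Mark them as in Proposition 1. A content with mark $I$ is requested again from the level-$I$ node of its route just before round $f+\delta$, where $\delta$ is independent and uniform in $\{1,\dots,2^I\}$. Append $2^m$ rounds with no fresh contents, so that all these requests occur.

A level-$i$ cache sees fresh contents only once every $2^i$ rounds. Offline, it stores up to $k$ of those with mark $i$, and at least $k/2$ in expectation. Thus $\mathbb E[\mathrm{OPT}]\ge2^mkm^2/2$. Since $N\le4\cdot2^mkm^2r$,
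$$\mathbb E[\mathrm{OPT}-\sigma N]\ge2^mkm^2/4 .$$

For an online policy, divide time at each level-$i$ cache into periods of $2^i$ rounds. A period starts at the end of each round congruent to the cache's residue. There are $m2^{m+1}$ periods over all caches. Only a content held at the start of a period, and requested once so far, can produce a hit during that period. Given the history, it does so with probability at most
$$\sum_{I\ge i}\frac{2}{mr}\,2^{i-I}\le\frac4{mr}.$$
Consequently,
$$\mathbb E[\mathrm{ALG}]\le m2^{m+1}\cdot\alpha k\cdot\frac4{mr}\cdot2m\le512\,\alpha\sigma\,2^mkm .$$
Repeating the construction and using (1) gives $R\ge m/(2048\alpha\sigma)$. ∎

## VI. Conclusion

We determined, up to constant factors, how much traffic online en-route caching can save without forecasts. The result holds for unit-size contents, tree routes, equal caches and a known savings level $\sigma\le1/32$. With no extra memory, the optimal ratio is $\Theta(\log^2n/\sigma)$ on general networks and $\Theta(\log n/\sigma)$ on a single tree. The general bound is attained with local prices and guaranteed leases, so the service guarantee advocated in [1] costs at most a constant factor in the worst case.

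Three questions remain open. The first is the best constant that can replace $1/4$ in Theorem 1(b). The second is the optimal ratio when $\sigma$ is close to 1, where our upper bounds apply but our lower bounds do not. The third is whether a non-preemptive policy can attain the same order without ever forwarding a request past a copy.
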